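\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{Sharp Limits on Imbalance Optimization\\ after Binary Matching on a Normal Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krieger, Azriel and Kapelner (2020) form $n$ optimal matched pairs and then orient the pairs so as to reduce covariate imbalance. For one uniform covariate their greedy design has imbalance $O_p(n^{-4})$. They leave the normal case open. We determine how well any design that keeps the pairs can do with one standard normal covariate. The least possible expected imbalance is asymptotic to $(2\pi)^{3/2}n^{-4}\log n$, and their greedy design comes within a factor $n^{o(1)}$ of it. If Efron's accidental bias may never exceed $n^s$ times that of plain matching, $0\le s\le1$, the optimum is $n^{-(2-\sqrt{1-s})^2+o(1)}$. In particular, no such design has both bounded accidental bias and a better rate than plain matching. Rerandomizing the pairs $n_R$ times, with $n_R$ at most polynomial in $n$, lowers the expected imbalance by a factor of order only $\log n_R$. In contrast, a design that breaks two pairs can have the asymptotic accidental bias of plain matching and expected imbalance $O(n^{-17+\epsilon})$. We prove versions of these results for all densities proportional to $\exp(-|x|^\alpha/\alpha)$, $\alpha\ge1$.
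\end{abstract}

\section{Introduction}

Consider a two-arm experiment on $2n$ subjects, with one covariate that is known before assignment. Optimal binary matching sorts the subjects and pairs neighbors. We call the covariate distance within a pair its \emph{gap}. The matching design M flips a fair coin in each pair to decide who is treated. The \emph{imbalance} of an assignment is $B=|\bar X_T-\bar X_C|$, the distance between the covariate means of the two arms.

Krieger, Azriel and Kapelner (2020), henceforth KAK20, proposed keeping the pairs and choosing their orientations to make $B$ small. We call any design that keeps the pairs a \emph{hybrid}. Their hybrid MG switches two oppositely oriented pairs at a time, greedily. Their hybrid MR keeps the best of $n_R$ draws from M. For a uniform covariate they obtain the rates $O_p(n^{-4})$ and $n_R^{-1}O_p(n^{-3/2})$, and they argue that MG is asymptotically as random as M. They note that the normal case is harder because the gaps in the tails are larger than those in the center.

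Our contribution is to show that the tail gaps limit every hybrid, whatever algorithm it uses, and to find the limit.

A small example shows the mechanism. Let the covariate be standard exponential. Listed from the top, the gaps are distributed as $E_1,E_3/3,\ldots,E_{2n-1}/(2n-1)$, with independent standard exponentials $E_k$. Let $R$ be the sum of all gaps but the first. Every orientation has $nB\ge E_1-R$, and
\[
\Prob(E_1>R)=\E(E_1-R)_+=\E e^{-R}=\frac34\cdot\frac56\cdots\frac{2n-1}{2n}\sim\frac{2}{\sqrt{\pi n}}.
\]
With 40 subjects, the top pair outweighs all the others combined in a quarter of all samples. No hybrid has expected imbalance of smaller order than $n^{-3/2}$.

For a normal covariate, the sample extends to about $\pm b$, where $b\sim\sqrt{2\log n}$. The gaps fill half of this range, so they can offset one outlier only if it lies below about $2b$. An observation beyond $2b$ occurs with probability $n^{-3+o(1)}$, and this produces the rate $n^{-4}$. A design that must stay nearly random can coordinate only a few pairs with the top pair, so much more common outliers defeat it. Table~\ref{tab} lists the results.

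\begin{table}[h]
\centering
\begin{tabular}{lll}
Design & Expected imbalance & Result\\ \hline
M & $\asymp 1/(n\sqrt{\log n})$ & Theorem~\ref{thm:frontier}\\
MR, $n_R\ge2$ at most polynomial in $n$ & $\asymp 1/(n\sqrt{\log n}\,\log n_R)$ & Corollary~\ref{cor:MR}\\
Best hybrid with $\lambda\le2L$, $L$ fixed & $\asymp 1/(Ln\sqrt{\log n})$ & Theorem~\ref{thm:frontier}\\
Best hybrid with $\lambda\le2n^s$ & $n^{-(2-\sqrt{1-s})^2+o(1)}$ & Theorems~\ref{thm:floor}, \ref{thm:frontier}\\
MG & $n^{-4+o(1)}$ & Theorem~\ref{thm:MG}\\
Best hybrid & $\sim(2\pi)^{3/2}n^{-4}\log n$ & Theorem~\ref{thm:floor}\\
Two pairs broken, $\lambda\le2+o(1)$ & $O(n^{-17+\epsilon})$ & Theorem~\ref{thm:break}
\end{tabular}
\caption{One standard normal covariate. The accidental bias $\lambda$ equals 2 for M. Expectations are over both the covariates and the assignment.}
\label{tab}
\end{table}

\section{Methodology}

\subsection{Setup and Assumptions}

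Put $N=2n$. The covariates $X_1,\ldots,X_N$ are iid with density $f(x)\propto\exp(-|x|^\alpha/\alpha)$, where $\alpha\ge1$ is fixed. The normal is $\alpha=2$ and the Laplace is $\alpha=1$.

A \emph{design} is a conditional law, given $X$, of a vector $W\in\{-1,1\}^N$ with $\sum W_i=0$, under which $W$ and $-W$ are equally likely. The gaps are $\Delta_i=X_{(2i)}-X_{(2i-1)}$. A hybrid is described by signs $Z\in\{-1,1\}^n$, with $Z_i=1$ when the larger member of pair $i$ is treated. Then
\[
B=|S|/n,\qquad S:=\sum_{i=1}^nZ_i\Delta_i .
\]
We study $\E B^q$ for fixed $q\ge1$. Under a linear response model, the covariate's contribution to the mean squared error of the difference in means is proportional to $\E B^2$.

We use two measures of lost randomness, both conditional on $X$. The \emph{accidental bias} $\lambda$ of Efron (1971) is the largest eigenvalue of $\E[WW^\top\mid X]$. It governs the worst-case variance caused by an unobserved covariate. For a hybrid it is twice the largest eigenvalue of $\E[ZZ^\top\mid X]$, so $2\le\lambda\le2n$. The \emph{entropy deficit} $H$ of a hybrid is $n\log2$ minus the Shannon entropy of $Z$ at the given covariates. The design M has $\lambda=2$ and $H=0$.

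Let $Q(x)=\Prob(X_1>x)$ and let $r=f/Q$ be the hazard rate. For $1\le L\le n$ define
\[
NQ(b_L)=L,\qquad b=b_1,\qquad\theta=r(b),\qquad\psi_n(L)=NQ(2b-b_L).
\]
Thus $b$ is the location of the largest observation, and $1/\theta$ is the size of the outermost gaps. In the normal case $b\sim\theta\sim\sqrt{2\log n}$. We check in Section~\ref{sec:prelim} that
\begin{gather}
L^{-C}\le\psi_n(L)\le1/L,\qquad\psi_n(L)\asymp1/L\quad\text{if }\log L\le\sqrt{\log n},\label{eq:psi}\\
\psi_n(n^s)=n^{1-\left(2-(1-s)^{1/\alpha}\right)^\alpha+o(1)}\quad\text{for }0\le s\le1.\label{eq:psis}
\end{gather}
Throughout, $n$ is large. Positive constants $c,C$ may depend on $\alpha$, $q$ and other fixed parameters, but never on $n$, $L$, $\ell$ or $n_R$. The symbol $\asymp$ means equality up to such constants.

\subsection{Previous Literature}

Greevy et al.\ (2004) proposed optimal matching before randomization. Kallus (2018) and Bai (2022) proved optimality properties of matched pairs; the latter pairs on a single index. Rerandomization was analyzed by Morgan and Rubin (2012), and greedy switching by Krieger, Azriel and Kapelner (2019). KAK20 combines these ideas and is the source of our question. Simulations by Nordin and Schultzberg (2020) and Zhu and Liu (2021) indicate that greedy switching without matching is less random than rerandomization.

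Harshaw et al.\ (2024) formalized the trade-off between balance and the largest eigenvalue, and introduced the Gram--Schmidt walk design. Cytrynbaum (2026) combines that design with matching. He also proves lower bounds for matched pairs with independent orientations, and for arbitrary designs over nonparametric response classes. His covariates have a density bounded above and below on a cube. Our bounds allow any dependence between the orientations, concern a single linear function, and come from the tails.

Minimizing $|S|$ is a number partitioning problem. For iid inputs such as uniform or normal ones, the optimum is exponentially small with high probability (Karmarkar et al., 1986; Turner et al., 2020). For uniform inputs this also holds in expectation (Lueker, 1998). Theorem~\ref{thm:floor} shows that the last statement fails for the gaps of a normal sample. The effect of low-density regions on the unsigned cost of bipartite matching on the line was studied by Caracciolo et al.\ (2018).

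Our proofs use the exponential representation of order statistics (R\'enyi, 1953). They also bound a linear form by the sum of a few terms plus a Euclidean norm of the rest, as in Montgomery-Smith (1990). Finally, we need the following result of Lueker (1998), in the form of da Cunha et al.\ (2022, Theorem 1).

\textbf{Lueker's theorem.} \emph{There is a universal $C$ with the following property. Let $0<\epsilon<1/3$ and $m\ge C\log(1/\epsilon)$, and take $m$ independent uniform variables on $[-1,1]$. With probability at least $1-\epsilon$, every point of $[-1,1]$ is within $\epsilon$ of a subset sum.}

\subsection{The Algorithms}

The design MG starts from signs that are independent of $X$. We allow either fair coin flips or a uniform vector with $\lfloor n/2\rfloor$ plus signs. At each step it reverses the two opposite signs whose reversal gives the smallest $|S|$. It stops when no such switch lowers $|S|$. The design MR takes the smallest $|S|$ among $n_R$ independent draws from M.

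We add a design MO$(\ell)$, matching with optimized outer pairs. Call the $\ell$ highest and $\ell$ lowest pairs \emph{outer} and the others \emph{inner}, where $2\ell<n$. Flip fair coins for the inner pairs, and then choose the outer signs to minimize $|S|$. Ties have probability zero, so the design is uniform on $2^{n-2\ell}$ assignments. For a unit vector $v$, the conditional $L^2$ norm of $v^\top Z$ is at most $\sqrt{2\ell}\,|v_{\rm outer}|+|v_{\rm inner}|\le\sqrt{2\ell+1}$. Hence
\begin{equation}\label{eq:MO}
\lambda\le2(2\ell+1),\qquad H=2\ell\log2 .
\end{equation}

Our last design is not a hybrid. It starts from M, treats both members of one pair and neither member of another, and reorients $O(\log n)$ further pairs. It is specified in Section~\ref{sec:break}. We make no claims about the running time of the two new designs.

\subsection{Theoretical Investigation of Hybrid Designs}

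\subsubsection{Imbalance}

We first place no restriction on randomness.

\begin{theorem}\label{thm:floor}
Let $\mu=2^{\alpha-1}$ and $\Lambda_\alpha=\pi^{-1}4^\mu\,\Gamma(1+\mu)\,\Gamma\big(\tfrac{1+\mu}2\big)^2$. Then
\[
\inf_{\rm hybrids}\E B^q\sim\frac{2\Lambda_\alpha\Gamma(q+1)\,\psi_n(n)}{(\mu n\theta)^q}=n^{1-q-2^\alpha+o(1)} .
\]
For a standard normal covariate,
\[
\inf_{\rm hybrids}\E B\sim(2\pi)^{3/2}\,\frac{\log n}{n^4},\qquad
\inf_{\rm hybrids}\E B^2\sim2\pi^{3/2}\,\frac{\sqrt{\log n}}{n^5}.
\]
\end{theorem}

For a Laplace covariate the least expected imbalance is asymptotic to $8/(\pi n^2)$. These expectations come from rare samples: the proof also shows that the least imbalance is $O_p(n^{-a})$ for every $a$.

\begin{theorem}\label{thm:MG}
The design MG has $\E B^q\le n^{-\min(4q,\;2^\alpha+q-1)+o(1)}$. Hence it is within a factor $n^{o(1)}$ of the best hybrid whenever $2^\alpha\le3q+1$. This covers every $q\ge1$ in the normal case.
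\end{theorem}

\subsubsection{Degree of Randomness}

The next result gives the trade-off between balance and randomness up to constants. It is the same for both measures of randomness, and one design is optimal for both.

\begin{theorem}\label{thm:frontier}
Fix $0<\epsilon<1$ and let $1\le L\le n^{1-\epsilon}$.
\begin{enumerate}[(a)]
\item There is an event $\Omega_L$, determined by $X$ and of probability at least $c\,\psi_n(L)$, on which every hybrid with $\lambda\le2L$ or $H\le L$ has $\E[B\mid X]\ge1/(n\theta)$.
\item The design {\rm MO}$(\lfloor(L-1)/2\rfloor)$ has $\lambda\le2L$, $H\le L$ and $\E B^q\le C(n\theta)^{-q}\psi_n(L)$.
\end{enumerate}
Consequently, among hybrids with $\lambda\le2L$ almost surely, and also among hybrids with $H\le L$ almost surely,
\[
\inf\E B^q\asymp(n\theta)^{-q}\,\psi_n(L).
\]
\end{theorem}

The case $L=1$ shows that M has $\E B^q\asymp(n\theta)^{-q}$. For fixed $L$ the event $\Omega_L$ is not rare, so the obstruction also applies to rates in probability.

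\begin{corollary}\label{cor:random}
If a sequence of hybrids has $B=o_p(1/(n\theta))$, then $\liminf_n\Prob(\lambda>2L)\ge c/L$ for every fixed $L\ge1$. In particular, $\lambda$ does not tend to $2$ in probability, and $\E\lambda\to\infty$. This applies to MG.
\end{corollary}

So for a normal covariate, MG is not as random as M in the sense of conditional accidental bias. The same is true of any hybrid that improves on the rate of M.

\begin{corollary}\label{cor:MR}
Fix $a>0$. For $2\le n_R\le n^a$, the design MR has $\E B^q\asymp(n\theta)^{-q}/\log n_R$.
\end{corollary}

These limits depend on keeping every pair. Call a pair \emph{broken} if both of its members are in the same arm.

\begin{theorem}\label{thm:break}
For every $\epsilon>0$ there is a design that breaks at most two pairs, has $\lambda\le2+o(1)$ uniformly in $X$, and has $\E B=O(n^{1-2\cdot3^\alpha+\epsilon})$.
\end{theorem}

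\section{Proofs}

\subsection{Tails and Gaps}\label{sec:prelim}

The density $f$ is log-concave, so $r$ is nondecreasing. Therefore $Q(u+t)/Q(u)$ is nonincreasing in $u$ for $t\ge0$, and
\begin{equation}\label{eq:tangent}
Q(u+t)\le Q(u)e^{-r(u)t}\qquad\text{for all real }u,t .
\end{equation}
Integration by parts gives $r(x)\ge x^{\alpha-1}$ for $x>0$, and $r(x)=x^{\alpha-1}(1+O(x^{-\alpha}))$ as $x\to\infty$. Hence $\theta b\sim b^\alpha\sim\alpha\log n$. For fixed $t>0$ and for $0\le u\le b$,
\begin{equation}\label{eq:scale}
NQ(tb)=n^{1-t^\alpha+o(1)},\qquad r(tb)\sim t^{\alpha-1}\theta,\qquad
\log NQ(u)\ge\frac{b^\alpha-u^\alpha}\alpha\ge c\theta(b-u).
\end{equation}
This gives \eqref{eq:psis}. It also shows that $b_L\ge cb$ and $r(b_L)\asymp\theta$ for $L\le n^{1-\epsilon}$.

For \eqref{eq:psi}, note that $\log L$ and $\log(1/\psi_n(L))$ are the integrals of $r$ over $[b_L,b]$ and $[b,2b-b_L]$. Both intervals have length $b-b_L\le C\log L/\theta$. For $L>1$, the ratio of the second integral to the first thus lies in $[1,C]$. It is also at most $r(2b-b_L)/r(b_L)$, which is $1+O((1+\log L)/\log n)$ when $\log L\le\sqrt{\log n}$.

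We use three more elementary facts. First, for each $a$ we have $\max|X_i|\le Cb$ outside probability $O(n^{-a})$. Second, $|S|\le2\max|X_i|$, and each $L^a$ norm of this maximum is $O(\log n)$. By H\"older's inequality,
\begin{equation}\label{eq:rare}
\text{an event of probability at most }n^{-t+o(1)}\text{ contributes at most }n^{-t+o(1)}\text{ to }\E|S|^q .
\end{equation}
Third, fix $0<\delta<1$. For $|x|\le(1-\delta)b+1$ we have $Nf(x)\ge n^{\delta+o(1)}$. Chernoff's bound on a grid shows that, outside probability $e^{-n^c}$,
\begin{equation}\label{eq:dense}
\text{each interval of length }n^{-\delta/2}\text{ in }\{|x|\le(1-\delta)b+1\}\text{ holds at least }n^{\delta/3}\text{ observations.}
\end{equation}

Write $U_1>\cdots>U_N$ for the ordered sample and $g_k=U_k-U_{k+1}$. Primes denote the same quantities for $-X$. The gaps are $g_1,g_3,\ldots$ from the top, and $g_1',g_3',\ldots$ from the bottom. For $t\ge0$,
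\begin{equation}\label{eq:markov}
\Prob(g_k>t\mid U_{k+1},\ldots,U_N)=\big(Q(U_{k+1}+t)/Q(U_{k+1})\big)^k .
\end{equation}
So the variables $E_k=k\int_{U_{k+1}}^{U_k}r$ are iid standard exponential. Let $k_1=\lceil n^{1-\epsilon/2}\rceil$. Outside probability $e^{-n^c}$ we have $U_{k_1}\ge b_{2k_1}\ge cb$ and $U_{n+1}\ge-1$, and then
\begin{equation}\label{eq:gaps}
g_k\le\frac{CE_k}{k\theta}\quad(k<k_1),\qquad g_k\le\frac{CE_k}k\quad(k\le n).
\end{equation}
If $\max|X_i|\le Cb$, we also have $g_k\ge cE_k/(k\theta)$.

Let $\sigma(x)=(-1)^{\#\{i:X_i>x\}}$, and let $A_K$ be the supremum of $|\int_I\sigma|$ over intervals $I\subset[-b_K,b_K]$. A point lies inside a pair exactly when $\sigma=-1$ there. The gaps therefore cover half the length of any such $I$, up to an error of $A_K/2$.

\begin{lemma}\label{lem:parity}
For fixed $\kappa>0$ and all $1\le K\le\sqrt n$, we have $\E\exp(\kappa\sqrt K\theta A_K)\le C$, with $C$ independent of $K$. This also holds for a sample of size $N-1$.
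\end{lemma}

\begin{proof}
By symmetry and Cauchy--Schwarz it suffices to treat intervals $[0,x]$. Let $N'$ be the sample size. Compare the positive observations with a Poisson process $\Pi$ of intensity $\nu=N'f$ on $(0,\infty)$. When there are $j$ points, the likelihood ratio is
\[
\Prob(\mathrm{Poisson}(N'/2)=N'-j)\,/\,\Prob(\mathrm{Poisson}(N')=N'),
\]
which is bounded by Stirling's formula. A global sign does not matter, so we may take $\sigma(x)=(-1)^{\Pi(0,x]}$. This sign flips at rate $\nu$, so
\[
\mathcal M(x)=\int_0^x\sigma(y)\,dy+\int_0^x\frac{d\sigma(y)}{2\nu(y)}
\]
is a martingale with jumps of size $1/\nu$ and predictable variation $\int_0^x1/\nu$. Since $1/\nu$ increases, integration by parts bounds the last integral in the display by $1/\nu(x)$ in absolute value. Next, $\nu(b_K)\ge\frac12Kr(b_K)\ge cK\theta$, and
\[
\int_0^{b_K}\frac{dy}{\nu(y)}\le\frac1{\nu(b_K)}\int_0^{b_K}e^{-b_K^{\alpha-1}(b_K-y)/\alpha}\,dy\le\frac C{K\theta^2}.
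\]
On $[0,b_K]$, the martingale $\sqrt K\theta\mathcal M$ thus has bounded jumps and bounded predictable variation. The inequalities of Bennett and Doob bound every exponential moment of its supremum norm.
\end{proof}

Let $D_\ell$ be the Euclidean norm of the vector of inner gaps, when there are $\ell$ outer pairs on each side.

\begin{lemma}\label{lem:order}
Fix $\kappa>0$, $k\ge1$, $a\ge2$ and $0<\epsilon<1$.
\begin{enumerate}[(a)]
\item $\E\exp(\kappa\theta(b-U_k)_+)\le C$, also for a sample of size $N-1$.
\item There is a constant $\ell_0$ such that $\E\exp(\kappa\theta(U_{2\ell}-b_\ell)_+)\le C$ for $\ell_0\le\ell\le n^{1-\epsilon}$.
\item $\|D_\ell\|_a\le C/(\theta\sqrt{\ell+1})$ for $0\le\ell\le n^{1-\epsilon}$. The same bound holds for the sum of the inner gaps with independent fair signs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\{U_k\ge0\}$, \eqref{eq:scale} bounds the exponential by $1+(NQ(U_k))^C$. This has bounded mean, because $Q(U_k)$ is the $k$th smallest of a uniform sample. For $t\ge0$,
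\[
\Prob(U_k<-t)\le N^kQ(t)^{N-k}\le N^k\big(e^{-r(0)t}/2\big)^{N-k}.
\]
Since $e^{\kappa\theta b}=n^{O(1)}$, the event $\{U_k<0\}$ contributes $o(1)$.

(b) By \eqref{eq:tangent}, $\Prob(U_{2\ell}>b_\ell+t/\theta)\le(NQ(b_\ell+t/\theta))^\ell/\ell!\le e^{\ell(1-ct)}$. Integrate over $t\ge2/c$, with $\ell_0$ large.

(c) Each inner gap is a $g_k$ or $g_k'$ with $2\ell<k\le n$. On the event where \eqref{eq:gaps} and its primed version hold, Minkowski's inequality bounds the $L^a$ norm of $D_\ell^2$ by $C/((\ell+1)\theta^2)+C/k_1$. The second term is smaller than the first. Off this event use $D_\ell\le2\max|X_i|$. The last claim follows from Khintchine's inequality.
\end{proof}

\subsection{Balancing the Gaps}

The next three lemmas show that, with high probability, only the few outermost gaps can prevent very fine balance.

\begin{lemma}\label{lem:couple}
Let $\mathcal K$ be a set of indices, $J$ an interval and $\eta>0$. Suppose that $c_*\le k\eta\,r(x)\le C_*$ for $k\in\mathcal K$ and $x\in J+[0,\eta]$. On an enlarged probability space there are mutually independent $I_k\sim\mathrm{Bernoulli}(c_*e^{-C_*})$ and $V_k\sim\mathrm U(0,1)$, $k\in\mathcal K$, such that $g_k=\eta V_k$ whenever $I_k=1$ and $U_{k+1}\in J$.
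\end{lemma}

\begin{proof}
Generate $U_N,U_{N-1},\ldots$ in turn, drawing $(I_k,V_k)$ afresh at step $k$. If $U_{k+1}\in J$, then by \eqref{eq:markov} the conditional density of $g_k$ is at least $c_*e^{-C_*}/\eta$ on $[0,\eta]$. Use $\eta V_k$ when $I_k=1$, and the normalized remainder of the density when $I_k=0$. If $U_{k+1}\notin J$, draw $g_k$ from its conditional law.
\end{proof}

We call the indices with $I_k=1$ \emph{marked}.

\begin{lemma}\label{lem:reserve}
Fix $a\ge1$ and $0<\epsilon<1$. Let $\ell_0\le\ell\le n^{1-\epsilon}$, with $\ell_0$ a large constant, and put $\eta=1/(\ell\theta)$. Outside probability $C\ell^{-a}$, the gaps $g_k\le\eta$ with $k$ odd and $\ell\le k<2\ell$ contain the following disjoint sets:
\begin{itemize}
\item a \emph{buffer}, whose total length is at least $c_1/\theta$ for a constant $c_1>0$;
\item $\lceil\sqrt\ell\rceil$ \emph{fine sets} of $m\le C\log\ell$ gaps each. Each has a center $\gamma$ with $|\gamma|\le m\eta$, and every point of $[\gamma-\eta,\gamma+\eta]$ is within $\eta\ell^{-a}$ of a signed sum of its gaps.
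\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:couple} to the odd $k\in[\ell,2\ell)$ with $J=[cb,Cb]$. Outside probability $O(n^{-a})$, all the corresponding $U_{k+1}$ lie in $J$. Outside probability $e^{-c\ell}$, at least $c\ell$ indices are marked. Form the fine sets from the first $m\lceil\sqrt\ell\rceil$ marked indices, and the buffer from the rest. Hoeffding's inequality gives the length of the buffer.

In each fine set, attach independent fair signs to the $V_k$ to get uniform variables $\tilde V_k$ on $[-1,1]$. For each subset $I$, the number $2\sum_{k\in I}\tilde V_k-\sum_k\tilde V_k$ is a signed sum of the $V_k$. Take $\gamma=-\eta\sum_k\tilde V_k$. Now apply Lueker's theorem with accuracy $\ell^{-a-1}$, and take a union bound over the fine sets.
\end{proof}

We treat two situations together. In the first, the outer pairs are \emph{free} and the inner signs are coin flips. In the second, all pairs are free. For an even constant $k_0$, call the gaps $g_k,g_k'$ with $k<k_0$ odd \emph{leading}, and list them as $d_1\ge\cdots\ge d_{k_0}$. Let $R$ be the sum of the other free gaps.

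\begin{lemma}\label{lem:reduce}
In the setting of Lemma~\ref{lem:reserve}, the constants $k_0$ and $\ell_0$ can be chosen so that, outside probability $C\ell^{-a}$, the minimum over the free signs satisfies
\begin{equation}\label{eq:reduce}
\min|S|\le\max_{j\le k_0}\Big(d_j-\sum_{j<i\le k_0}d_i-R+m\eta\Big)_++\eta\ell^{-a}.
\end{equation}
\end{lemma}

\begin{proof}
Set aside one fine set $F$, with center $\gamma$. Extend the list $d_1,\ldots,d_{k_0}$ to all free gaps outside $F$. Put the buffer last, and list the others from the outside inward, alternating between the two tails. Let $u$ be the signed sum of the gaps that are not free.

Start from $s_0=u+\gamma$, and give each listed gap the sign opposite to the running sum. Then $|s_j|\le\max(|s_{j-1}|-d_j,\,d_j)$. By induction, the final sum $s$ satisfies
\begin{equation}\label{eq:greedy}
|s|\le\max\Big\{|s_0|-\sum_id_i,\ \max_j\Big(d_j-\sum_{i>j}d_i\Big)\Big\}.
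\end{equation}
The terms belonging to buffer gaps are at most $\eta$. We claim that, outside probability $C\ell^{-a}$, every other term is nonpositive unless it belongs to a leading gap.

By Lemma~\ref{lem:order}(c) with moments of order $2a$, we may assume that $|s_0|$ and $D_\ell$ are at most $c_1/\theta$. The buffer then outweighs $s_0$ and each inner gap. For $\sqrt\ell\le k<2\ell$, \eqref{eq:gaps} shows that $g_k>c_1/\theta$ requires $E_k>ck$. These events have total probability at most $Ce^{-c\sqrt\ell}$.

Now let $k_0<k<\sqrt\ell$. The gap $g_k$ is followed by all $g_j$ with $j$ odd and $\sqrt\ell\le j<\ell$. The sum of $E_j/j$ over these $j$ has mean $\frac14\log\ell+O(1)$. By Chernoff's bound, it exceeds $\frac18\log\ell$ outside probability $e^{-c\sqrt\ell}$. So we may assume that these gaps total at least $c\log\ell/\theta$. A positive term then requires $E_k>ck\log\ell$, where $c$ does not depend on $k_0$. For large $k_0$ we have $\sum_{k>k_0}\ell^{-ck}\le C\ell^{-a}$. The same estimates hold for $g_k'$, which proves the claim.

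Finally, $S$ equals $s-\gamma$ plus the signed sum of $F$. If $|s|\le\eta$, choose that sum within $\eta\ell^{-a}$ of $\gamma-s$. Otherwise choose it within $\eta\ell^{-a}$ of $\gamma$. In the latter case a leading gap attains the maximum in \eqref{eq:greedy}. Since $F$ has length at most $m\eta$, \eqref{eq:reduce} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

Let $\G$ be $g_1$ minus the sum of all other gaps, and define $\G'$ in the same way from $g_1'$. We first show that, for any deterministic $0\le\delta_n=o(1/\theta)$,
\begin{equation}\label{eq:excess}
\E(\G+\delta_n)_+^q\sim\Lambda_\alpha\Gamma(q+1)(\mu\theta)^{-q}NQ(2b).
\end{equation}

\emph{Removing the outlier.} Let $Y_1>\cdots>Y_{N-1}$ be the ordered values of $X_1,\ldots,X_{N-1}$, and put
\[
T=Y_1+\sum_{k\text{ even}}(Y_k-Y_{k+1}),\qquad\xi_n=\theta(T-2b).
\]
If $X_N$ is the largest observation, then $\G=X_N-T$. Since $T\ge Y_1$,
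\begin{equation}\label{eq:palm}
\Prob(\G>t)\le N\,\E Q(T+t),\quad\text{with equality for }t\ge0 .
\end{equation}
For the moment, let $\sigma$ and $A_K$ refer to the smaller sample. The sum in $T$ is the length of $\{x<Y_1:\sigma(x)=1\}$. Hence $T\ge2b-2(b-Y_1)_+-A_1$. Lemmas~\ref{lem:parity} and~\ref{lem:order}(a) give
\begin{equation}\label{eq:ui}
\E e^{-\kappa\xi_n}=O(1)\qquad\text{for every fixed }\kappa>0 .
\end{equation}

\emph{The limit of $\xi_n$.} Fix an even $K$. Separating the $K$ outermost observations on each side gives
\[
T=2b_K+\sum_{k<K\text{ odd}}\big(Y_k-Y_{k+1}+Y_k'-Y_{k+1}'\big)+2\sum_{k<K\text{ even}}(Y_k-Y_{k+1})+e_K,
\]
where $|e_K|\le2|Y_K-b_K|+|Y_K'-b_K|+A_K$.

As $n\to\infty$, the vectors $(NQ(Y_k))_{k\le K}$ and $(NQ(Y_k'))_{k\le K}$ converge jointly in law to the arrival times $(\Gamma_k)$ and $(\Gamma_k')$ of two independent unit Poisson processes. Thus $\theta(Y_k-b)\Rightarrow-\log\Gamma_k$, while $\theta(b-b_K)\to\log K$. The variables $k\log(\Gamma_{k+1}/\Gamma_k)$ are iid standard exponential. So $\xi_n-\theta e_K$ converges in law to
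\[
\xi^{(K)}=\sum_{k<K\text{ odd}}\frac{\mathsf E_k+\mathsf E_k'}k+\sum_{k<K\text{ even}}\frac{2\mathsf E_k}k-2\log K,
\]
where all $\mathsf E_k,\mathsf E_k'$ are independent standard exponentials. The means of these sums converge and the variances of their terms are summable. Hence $\xi^{(K)}$ converges almost surely to some $\xi$.

By Lemma~\ref{lem:parity} and $\Gamma_K/K\to1$, the error $\theta e_K$ tends to zero in probability when first $n\to\infty$ and then $K\to\infty$. Therefore $\xi_n\Rightarrow\xi$. With $K=2J$,
\[
\E e^{-\mu\xi^{(K)}}=(2J)^{2\mu}\prod_{j=0}^{J-1}\Big(\frac{j+\frac12}{j+\frac{1+\mu}2}\Big)^2\,\prod_{j=1}^{J-1}\frac j{j+\mu}\longrightarrow\Lambda_\alpha .
\]
The limit is also finite with $2\mu$ in place of $\mu$. Uniform integrability then gives $\E e^{-\mu\xi}=\Lambda_\alpha$.

The ratio $Q(2b+x/\theta)/Q(2b)$ tends to $e^{-\mu x}$ locally uniformly. By \eqref{eq:tangent} it is at most $e^{-\mu_nx}$ for all $x$, where $\mu_n=r(2b)/\theta\to\mu$. By \eqref{eq:ui} and dominated convergence,
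\[
\int_0^\infty qy^{q-1}\,\frac{\E Q(T+y/\theta-\delta_n)}{Q(2b)}\,dy\longrightarrow\Lambda_\alpha\int_0^\infty qy^{q-1}e^{-\mu y}\,dy=\frac{\Lambda_\alpha\Gamma(q+1)}{\mu^q}.
\]
With \eqref{eq:palm}, this proves \eqref{eq:excess} for $\delta_n=0$ and the upper half of it in general. Monotonicity in $\delta_n$ gives the lower half.

\emph{Lower bound.} Every orientation has $|S|\ge\max(\G,\G')$, and $\G+\G'\le0$. So $\E|S|^q\ge2\E\G_+^q$.

\emph{Upper bound.} Take an orientation that minimizes $|S|$, and multiply it by a fair sign. Apply Lemma~\ref{lem:reduce} with all pairs free, $\ell=\lfloor\sqrt n\rfloor$ and $a$ large. Here
\[
R\ge b-A_1-(b-U_{k_0+1})_+-(b-U_{k_0+1}')_+ .
\]
Fix a small $\delta>0$. By Lemmas~\ref{lem:parity} and~\ref{lem:order}(a) and $\theta b\sim\alpha\log n$, each of $R$, $U_{k_0}$ and $U_{k_0}'$ is at least $(1-\delta)b$ outside probability $O(n^{-a})$. Outside probability $n^{2-2(2-3\delta)^\alpha+o(1)}$, at most one observation has $|X_i|>(2-3\delta)b$.

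On these events, a positive term in the maximum in \eqref{eq:reduce} needs $d_j>(1-2\delta)b$. The outer endpoint of that gap then has absolute value above $(2-3\delta)b$. So only one leading gap can be this long, it is $g_1$ or $g_1'$, and $j=1$. Therefore
\[
\min|S|\le\max\{(\G+m\eta)_+,(\G'+m\eta)_+\}+\eta\ell^{-a}.
\]
For small $\delta$ we have $2-2(2-3\delta)^\alpha<1-2^\alpha$, so the excluded events are negligible by \eqref{eq:rare}. Since $m\eta=o(1/\theta)$, \eqref{eq:excess} gives the matching upper bound.

For $\alpha=2$ we have $\mu=2$ and $\Lambda_2=8$. Also $f(b)\sim b/N$ and $f(2b)=(2\pi)^{3/2}f(b)^4$. Hence $NQ(2b)\sim(2\pi)^{3/2}b^3/(16n^3)$, and the stated constants follow.\qed

\subsection{Proof of Theorem~\ref{thm:MG}}

Fix $0<\epsilon<1/4$ and a large $a$. Put $\tau=(\log n)^2/n$ and $\rho=(\log n)^{-3}$. Call the longest gap with length in $[\tau,\rho]$ the \emph{pivot}, and call the other such gaps \emph{medium}. Let $S^\circ$ be the current signed sum of the medium gaps.

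\emph{The starting point.} Outside probability $O(n^{-a})$, the following hold.
\begin{enumerate}[(i)]
\item $\max|X_i|\le Cb$, and no gap longer than $\rho$ meets $\{|x|\le(1-\epsilon)b\}$.
\item The medium gaps total at least $(1-\epsilon)b$. The other gaps shorter than $1$ total at most $\epsilon b$. Initially $|S^\circ|\le1$.
\item Each sign is initially carried by at least $cn$ gaps with length in $(0,1/n]$, and by at least $cn$ gaps with length in $[5/n,6/n]$. We call these \emph{short} and \emph{long guards}.
\item For each sign $s$ and each $t=2^{-h}/n\ge n^{-3+\epsilon}/16$, $h=0,1,\ldots$, there are $cn^{\epsilon/2}$ disjoint couples $(i,j)$ with $\Delta_i,\Delta_j\in[2/n,4/n]$, $t/2\le\Delta_i-\Delta_j\le t$, and initial signs $Z_i=s=-Z_j$.
\end{enumerate}
It suffices to check this for coin flips, because the balanced start has likelihood ratio at most $n+1$ and $a$ is arbitrary.

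Take $\delta=\epsilon/10$. By \eqref{eq:dense}, the gaps meeting $\{|x|\le(1-\delta)b\}$ are at most $\rho$, which gives (i). They total at least $(1-2\delta)b$, by Lemma~\ref{lem:parity}. By Chernoff's bound, at most $n^{1-c}$ observations have $|X_i|>\delta b$. So the gaps shorter than $\tau$ total at most $2\delta b+o(1)$. The probability that $k$ observations have $|X_i|>(1+\delta)b$ is at most $n^{-ck}$. So the gaps with length in $(\rho,1)$ total at most $4\delta b+C$. The squares of the medium gaps sum to at most $Cb\rho=O((\log n)^{-2})$, and Hoeffding's inequality completes (ii).

Now apply Lemma~\ref{lem:couple} to the odd $k\in[n/2,n]$. Take $\eta=6/n$, and let $J$ be a fixed interval with the median and the upper quartile of $f$ in its interior. This yields $cn$ iid uniform gaps on $[0,6/n]$ with independent fair signs, and (iii) follows.

For (iv), divide these gaps into $cn^{\epsilon/2}$ groups of size $\lceil n^{1-\epsilon/2}\rceil$. A given couple qualifies with probability $\asymp nt$. Two different couples both qualify with probability $O((nt)^2)$. So the number $Y$ of qualifying couples in a group has $\E Y\ge c$ and $\E Y^2\le\E Y+C(\E Y)^2$. Thus $\Prob(Y>0)\ge c$. Chernoff's bound over the groups and a union bound over $s$ and $t$ give (iv).

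\emph{The path of the algorithm.} Assume (i)--(iv) and $\Delta_{\max}:=\max_i\Delta_i\le(1-3\epsilon)b$. We show that MG reaches $|S|\le n^{-3+\epsilon}$. The four phases below take $o(n)$ steps in total, so by induction guards of both kinds and both signs are always available. Write $S_{\rm new}$ for the sum after a step. We compare the greedy choice with two alternatives.

First, if gap $i$ has the sign of $S$, it could be switched with a short guard. Hence
\begin{equation}\label{eq:plain}
|S_{\rm new}|\le\big||S|-2\Delta_i\big|+2/n .
\end{equation}
Second, suppose that a step reverses gap $j$. Suppose also that a longer and a shorter gap had the same sign as $j$, and that both lengths are within $x$ of $\Delta_j$. Then
\begin{equation}\label{eq:exchange}
|S_{\rm new}|\le2x .
\end{equation}
Otherwise, using one of these two in place of $j$ would give a strictly better switch.

\emph{Phase 1} lasts while $|S|>\Delta_{\max}+1$ and some gap of length at least 1 has the sign of $S$. By \eqref{eq:plain}, each step lowers $|S|$ by at least 1. So there are at most $Cb$ steps, and each changes $S^\circ$ by at most $2\rho$. At the end $|S^\circ|\le2$. Moreover, either $|S|\le\Delta_{\max}+1$ or, by (ii), $|S|\le|S^\circ|+\epsilon b$. In both cases $|S|+|S^\circ|\le(1-2\epsilon)b$.

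\emph{Phase 2} lasts until $|S|\le2\rho$. We claim that a step with $|S_{\rm new}|>2\rho$ increases $|S|+|S^\circ|$ by at most $2/n$. Let the step reverse $i$ and $j$, where $i$ has the sign of $S$. Then $\Delta_i>\Delta_j$, and there are three cases.
\begin{itemize}
\item If neither gap is medium, $S^\circ$ does not change.
\item If $i$ is medium, $S^\circ$ changes by at most $2\Delta_i$. By \eqref{eq:plain}, $|S|$ falls by at least $2\Delta_i-2/n$.
\item If only $j$ is medium, $S^\circ$ changes by $2\Delta_j$. The pivot must have the sign of $S$, since otherwise the pivot and a short guard would contradict \eqref{eq:exchange} with $x=\rho$. By \eqref{eq:plain} applied to the pivot, $|S|$ falls by at least $2\Delta_j-2/n$.
\end{itemize}
This proves the claim. As long as the phase continues and has taken at most $n$ steps, we thus have $|S^\circ|\le(1-2\epsilon)b+2$. By (ii), there are then medium gaps of both signs. So \eqref{eq:plain} lowers $|S|$ by at least $\tau$ at each step. The phase ends within $b/\tau+1=o(n)$ steps.

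\emph{Phase 3} lasts until $|S|\le8/n$. Switching a long guard with a short one moves $S$ in either chosen direction by an amount in $[8/n,12/n]$. So this phase takes at most $\rho n+1=o(n)$ steps.

\emph{Phase 4} lasts until $|S|\le n^{-3+\epsilon}$. By \eqref{eq:exchange} with $x=4/n$, no gap in $[2/n,4/n]$ was reversed before the step that first gave $|S|\le8/n$. At each step of this phase, choose $t\in(|S|/16,|S|/8]$ as in (iv). An untouched couple of the right orientation lowers $|S|$ by at least $t$, so $|S_{\rm new}|\le\frac{15}{16}|S|$. Hence $O(\log n)$ steps suffice. Each step touches at most two couples of each family in (iv), so untouched couples never run out.

\emph{Conclusion.} Under (i), a gap longer than $(1-3\epsilon)b$ forces $\max|X_i|>(2-4\epsilon)b$. By \eqref{eq:scale} and \eqref{eq:rare},
\[
\E|S|^q\le n^{(-3+\epsilon)q}+n^{1-(2-4\epsilon)^\alpha+o(1)} .
\]
Divide by $n^q$ and let $\epsilon\downarrow0$. The comparison with the best hybrid follows from Theorem~\ref{thm:floor}.\qed

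\subsection{Proof of Theorem~\ref{thm:frontier} and its Corollaries}

\emph{Part (a).} Fix $X$. Let $v_j=-\E[Z_nZ_j\mid X]$ for $j<n$, and $v_n=0$. By Cauchy--Schwarz,
\[
|v|^2=-\E[Z_n\,v^\top Z\mid X]\le\sqrt{\lambda/2}\,|v| .
\]
The map $Z\mapsto(Z_nZ_1,\ldots,Z_nZ_{n-1},Z_n)$ is a bijection, and a sign with mean $y$ has entropy at most $\log2-y^2/2$. Subadditivity of entropy gives $|v|^2\le2H$. Under either hypothesis, then, $|v|^2\le2L$.

Take $\ell=\lceil L\rceil$. Let $R_L$ be $\sqrt{2L}\,D_\ell$ plus the sum of the outer gaps other than $g_1$. Since $|v_j|\le1$,
\[
\E\big[|S|\,\big|\,X\big]\ge\E[Z_nS\mid X]=g_1-\sum_{j<n}v_j\Delta_j\ge g_1-R_L .
\]
It remains to bound the probability of $\Omega_L=\{g_1>R_L+1/\theta\}$.

For a large constant $C$, the following all hold with probability at least $1/2$:
\[
U_1,U_1'\le b+\frac C\theta,\qquad U_{2\ell},U_{2\ell}'\ge b_L-\frac C\theta,\qquad A_1\le\frac C\theta,\qquad D_\ell\le\frac C{\theta\sqrt L}.
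\]
The first uses $NQ(b+C/\theta)\le e^{-C}$. The second uses Markov's inequality, with $\E\,NQ(U_{2\ell})\le4L$ and $NQ(b_L-C/\theta)\ge Le^{cC}$. The last two use Lemmas~\ref{lem:parity} and~\ref{lem:order}(c), the latter with $\epsilon/2$ in place of $\epsilon$.

When these bounds hold, the outer gaps on each side total at most $(b-b_L)/2+3C/\theta$. So the event
\[
\{U_2\le b+C/\theta,\ R_L\le b-b_L+C'/\theta\}
\]
has probability at least $1/2$. Both this event and $R_L$ are determined by $U_2,\ldots,U_N$. On the event, \eqref{eq:markov} and log-concavity give
\[
\Prob(\Omega_L\mid U_2,\ldots,U_N)\ge\frac{Q(2b-b_L+C''/\theta)}{Q(b+C/\theta)}\ge c\,\psi_n(L),
\]
because $r\le C\theta$ on $[0,3b]$. This proves (a). Jensen's inequality turns it into the lower bound on $\E B^q$.

\emph{Part (b).} Let $\ell=\lfloor(L-1)/2\rfloor$. The bounds on $\lambda$ and $H$ follow from \eqref{eq:MO}. The design MO$(\ell)$ never has a larger $|S|$ than M with the same inner coins. So Lemma~\ref{lem:order}(c), with no outer pairs, gives
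\begin{equation}\label{eq:Mmoment}
\|S\|_{2q}\le C/\theta .
\end{equation}
By \eqref{eq:psi}, this settles bounded $\ell$.

For $\ell\ge\ell_0$, apply Lemma~\ref{lem:reduce} with the outer pairs free. By \eqref{eq:psi} we can choose $a$ so that $\ell^{-a/2}\le\psi_n(\ell)$. By \eqref{eq:Mmoment} and Cauchy--Schwarz, the exceptional event contributes at most $C\theta^{-q}\psi_n(\ell)$ to $\E|S|^q$. So does the term $\eta\ell^{-a}$. As $m\eta\le1/\theta$, by symmetry it remains to bound $\E(g_k-R+1/\theta)_+^q$ for each $k<k_0$.

The sum $R$ depends only on $U_{k_0+1},\ldots,U_N$. It satisfies $R\ge b-b_\ell-\zeta$, where
\[
\zeta=A_1+(b-U_{k_0+1})_++(b-U_{k_0+1}')_++(U_{2\ell}-b_\ell)_++(U_{2\ell}'-b_\ell)_+ .
\]
By Lemmas~\ref{lem:parity} and~\ref{lem:order} and H\"older's inequality, any prescribed exponential moment of $\theta\zeta$ is bounded once $\ell_0$ is large.

Put $u=\min(b,U_{k_0+1})\ge b-\zeta$. For $y\ge0$, \eqref{eq:markov} gives
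\[
\Prob(g_k>y\mid U_{k+1},\ldots,U_N)\le Q(u+y)/Q(u)\le NQ(u+y).
\]
The last bound also holds for $y<0$, where it exceeds 1. Take $y=R+(t-1)/\theta$ with $t\ge0$. Apply \eqref{eq:tangent} at the point $2b-b_\ell$, where $\theta\le r\le C\theta$. We get
\[
\Prob\big(g_k-R+1/\theta>t/\theta\big)\le N\,\E Q\big(2b-b_\ell-2\zeta+(t-1)/\theta\big)\le C\psi_n(\ell)e^{-t}.
\]
Integrating over $t$ gives $\E|S|^q\le C\theta^{-q}\psi_n(\ell)$. Finally, $L/3\le\ell\le L$ implies $b_\ell-b_L\le C/\theta$, and hence $\psi_n(\ell)\le C\psi_n(L)$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:random}]
On $\Omega_L\cap\{\lambda\le2L\}$ we have $\E[S^2\mid X]\le LD_0^2$, and so
\[
1\le\E\big[\theta|S|\,\big|\,X\big]\le\tfrac12+\sqrt L\,\theta D_0\,\Prob\big(\theta|S|>\tfrac12\,\big|\,X\big)^{1/2}.
\]
The last term tends to zero in probability, since $\theta D_0=O_p(1)$. Thus $\Prob(\Omega_L,\lambda\le2L)\to0$, while $\Prob(\Omega_L)\ge c/L$. Integrating over $L$ and using Fatou's lemma gives $\E\lambda\to\infty$. By Theorem~\ref{thm:MG}, MG has $\E B\le n^{-2+o(1)}$, so it satisfies the hypothesis.
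\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MR}]
MR gives each orientation probability at most $n_R2^{-n}$, so $H\le\log n_R$. The lower bound follows from Theorem~\ref{thm:frontier} with $L=1+\log n_R$, and from \eqref{eq:psi}.

For the upper bound let $\ell=\lfloor\frac12\log n_R\rfloor$. Given $X$, each draw lies in the support of MO$(\ell)$ with probability $4^{-\ell}$. The first draw that does so has the law of MO$(\ell)$, and MR does at least as well as that draw. No draw does so with probability at most $\exp(-n_R4^{-\ell})\le\exp(-n_R^{0.3})$. Use Theorem~\ref{thm:frontier}(b) in the first case. In the second, use Cauchy--Schwarz and \eqref{eq:Mmoment} for the first draw.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:break}}\label{sec:break}

Fix a small $\delta>0$ and then a large $a$. Put $\ell=\lfloor n^{\delta/4}\rfloor$, $\eta=1/(\ell\theta)$ and $\omega=n^{-\delta/2}$, so that $8\omega\le\eta$. The design is as follows.
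\begin{enumerate}
\item Draw $Z$ from M. If the covariates fail \eqref{eq:dense} or the conclusion of Lemma~\ref{lem:reserve}, go to step 5.
\item Fix the fine sets as a function of $X$. Choose one of them, $F$, uniformly, and let $\gamma$ be its center. Put $t=\gamma+\sum_{i\notin F}Z_i\Delta_i$. If $|t|>4(1-\delta)b-1$, go to step 5.
\item Choose a pair uniformly among those lying within $\omega$ of $-t/4$, and treat both members. Choose a different pair uniformly among those lying within $\omega$ of $t/4$, and treat neither member.
\item Orient the pairs of $F$ to minimize the imbalance.
\item Multiply the assignment by an independent fair sign.
\end{enumerate}
By \eqref{eq:dense}, each choice in step 3 is among at least $cn^{\delta/3}$ pairs. Also by \eqref{eq:dense}, $U_{2\ell}$ and $U_{2\ell}'$ exceed $(1-\delta)b$. So the two broken pairs are not in $F$.

\emph{Accidental bias.} Step 5 does not change $WW^\top$. Before it, $W=W^0+e$, where $W^0$ follows M and $|e_k|\le2$. The vector $e$ is supported on a random set $J$ of $O(\log n)$ subjects. Given $X$, each subject lies in $J$ with probability at most $n^{-c}$. For a unit vector $v$,
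\[
\E[(v^\top e)^2\mid X]\le4\,\E\Big[|J|\sum_{k\in J}v_k^2\,\Big|\,X\Big]\le Cn^{-c}\log n .
\]
Hence $\sqrt\lambda\le\sqrt2+o(1)$, uniformly in $X$.

\emph{Imbalance.} Step 3 removes two gaps of length at most $2\omega$ from the signed covariate sum, and adds $-t$ up to an error of $4\omega$. The sum outside $F$ is then within $8\omega\le\eta$ of $-\gamma$. So step 4 achieves $nB\le\eta\ell^{-a}$.

It remains to bound the probability that steps 3 and 4 are skipped. The test in step 1 fails with probability $O(\ell^{-a})$. By Lemma~\ref{lem:order}(c), the signed sum of the inner gaps is at most 1 in absolute value, outside probability $O(\ell^{-a})$. Also $|\gamma|\le1$, and the outer gaps total at most $U_1+U_1'-2(1-\delta)b$. Failure in step 2 then requires
\[
U_1+U_1'>y:=6(1-\delta)b-3 .
\]
By convexity, two observations then satisfy $|X_i|^\alpha+|X_j|^\alpha\ge2(y/2)^\alpha$. Since $\E e^{(1-\delta)|X_1|^\alpha/\alpha}<\infty$, this has probability at most
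\[
CN^2e^{-2(1-\delta)(y/2)^\alpha/\alpha}=n^{2-2\cdot3^\alpha(1-\delta)^{\alpha+1}+o(1)} .
\]
When the two steps are skipped, the pairs are intact and \eqref{eq:rare} applies. Divide by $n$ and take $\delta$ small.\qed

\section{Concluding Remarks}

With one normal covariate, no way of orienting the matched pairs improves on MG by a power of $n$ in any moment of the imbalance of order $q\ge1$. Any improvement on the rate of plain matching costs accidental bias, and Theorem~\ref{thm:frontier} gives the cost up to constants. Theorem~\ref{thm:break} shows that a design can go far below these limits by giving up two pairs. This lends support to the partially matched designs that KAK20 mentions as future work.

Our results concern the imbalance and the randomness of the design. With response noise of constant variance, the imbalance is a lower-order part of the mean squared error under every design in Table~\ref{tab}.

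Several questions remain. We have not found the leading constant in Theorem~\ref{thm:frontier}, or the $n^{o(1)}$ factor for MG. We also treat only one covariate, or one index on which the subjects are matched. With several covariates we expect the gaps to have far more total length relative to the largest one, so the trade-off may take a different form.

\section*{References}
\small

Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. \emph{American Economic Review}, 112. arXiv:2206.07845.

Caracciolo, S., D'Achille, M., and Sicuro, G. (2018). Anomalous scaling of the optimal cost in the one-dimensional random assignment problem. arXiv:1803.04723.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., and Viennot, L. (2022). Revisiting the random subset sum problem. arXiv:2204.13929.

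Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417.

Greevy, R., Lu, B., Silber, J. H., and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. \emph{Biostatistics}, 5:263--275.

Harshaw, C., S\"avje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association}, 119.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{Journal of the Royal Statistical Society, Series B}, 80:85--112.

Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability}, 23:626--645.

Krieger, A. M., Azriel, D., and Kapelner, A. (2019). Nearly random designs with greatly improved balance. \emph{Biometrika}, 106:695--701.

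Krieger, A. M., Azriel, D., and Kapelner, A. (2020). Better experimental design by hybridizing binary matching with imbalance optimization. arXiv:2012.03330.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures and Algorithms}, 12:51--62.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109:517--522.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics}, 40:1263--1282.

Nordin, M. and Schultzberg, M. (2020). Properties of restricted randomization with implications for experimental design. arXiv:2006.14888.

R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{Conference on Learning Theory}. arXiv:1910.13972.

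Zhu, K. and Liu, H. (2021). Pair-switching rerandomization. arXiv:2103.13051.

\end{document}
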